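# Newton's Yardstick: A Convex Loss That Predicts Warm Start Iteration Counts on Radial Feeders with Forward Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of Newton-Raphson iterations that an AC power flow warm start needs depends on the direction of its error, which has prompted training on iteration counts by reinforcement learning. We prove that on voltage stable radial feeders with forward flow, one explicit norm captures this dependence. We call it *Newton's Yardstick*. Inside a ball of absolute radius in this norm, a Newton step squares the error up to absolute factors, from above and from below. This holds in every direction, at every feeder size, and at every loading short of voltage collapse.

For small tolerances, the norm therefore fixes the iteration count inside the ball to one of two values. A model that minimizes it and lands in the ball is within one iteration of the best worst-case count among models whose iterates stay in a fixed operating box. Outside the ball, the logarithm of the norm is a lower bound for such runs. On load-only feeders with bounded R/X ratios and voltages, aiming at the solution of a sufficiently close lighter snapshot attains this bound up to a factor of four. A weaker two-sided law holds on a class of lightly loaded, lossy meshed grids with distributed voltage control.

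## 1 Introduction

Almost every decision in the operation of an electric grid rests on a solution of the AC power flow (ACPF) problem. Given a snapshot $D$ of the grid, the task is to find voltages $x^*$ with $g_D(x^*)=0$, and the standard solver is the Newton-Raphson (NR) method in polar coordinates [Tinney and Hart, 1967]. Its cost depends on the starting point $x_0$ in a complicated way, and its basins have fractal boundaries in experiments [Thorp and Naqavi, 1989; Deng and Chiang, 2013]. Learned warm starts aim to lower this cost, but can be slower than the flat start [Suri et al., 2026].

One response is to train against the solver itself [Sambharya et al., 2024; Yan et al., 2025; Parker et al., 2026]. For ACPF, Bose et al. [2026] introduce a functional $\Lambda(v;D)$ of the error direction $v$ and argue that distance losses cannot represent it. They then finetune by reinforcement learning (RL) with a learned model of the iteration count. Their work raises a basic question: is there a supervised loss that does represent the count?

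Three gaps stand in the way of an answer.

1. **Convergence guarantees are one-sided:** Theorems of Kantorovich and Smale type [Blum et al., 1998; Deuflhard, 2004] bound the next error from above, as do fixed-point certificates for feeders [Bolognani and Zampieri, 2016; Wang et al., 2018]. A training loss also needs a matching lower bound, or it may penalize harmless errors. For a single snapshot, all norms agree up to constants. The difficulty is to obtain constants that do not depend on the snapshot.
2. **The analysis degenerates near collapse:** The bound of Bose et al. [2026] becomes vacuous there. Enlarged convergence domains are known at nearly singular roots [Decker and Kelley, 1985], but they concern one critical mode and have problem-dependent constants.
3. **The possible gain from RL is unknown:** We know of no bound, uniform in grid size, on how far training on iteration counts can improve on a well-chosen convex loss.

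Our contributions are as follows.

1. **The direction functional is the logarithm of a norm:** On voltage stable radial feeders with forward flow, we construct a norm with $\Lambda(v;D)=\log\|v\|_D+O(1)$ for every direction and an absolute constant (Theorem 3.1 and Corollary 3.2).
2. **Supervised finetuning is nearly optimal on these feeders:** We compare against all models whose iterates stay in a fixed box around the solution. If the best model is accurate in our norm, RL can save at most one iteration in the worst case (Corollary 4.1). For load-only feeders near collapse, under the further conditions of Theorem 4.2, we give an explicit target that is minimax optimal up to a factor of four.
3. **Dissipation plays this role on meshed grids:** On lightly loaded lossy grids satisfying the assumptions of Section 5, the right norm measures the power that the error would dissipate in the lines. The two bounds differ by the square root of an effective resistance (Theorem 5.1).

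The proofs use the branch flow variables of Baran and Wu [1989]. The norm adapts the Banach lattice that Kalton and Verbitsky [1999] attach to the equation $u=T(u^q)+f$. The monotonicity argument behind Theorem 4.2 follows the theory of Newton's method for order-convex maps [Vandergraft, 1967; Esparza et al., 2010; Etessami et al., 2012]. Polar NR is not itself such an iteration, and we control the difference.

**Notation.** Products, moduli and inequalities of vectors are entrywise. The closed first quadrant of $\mathbb C$ is $\mathcal K$. Outside Section 5 and Appendix D, every $O(\cdot)$ hides an absolute constant. We have not optimized constants.

## 2 Background

### 2.1 AC Power Flow

Bus $j$ has voltage $U_j=V_je^{\mathrm i\theta_j}$ with $V_j>0$, and the slack bus has $U_0=1$. Lines are series impedances, without shunts or transformers. The state $x$ lists the free angles and magnitudes, and $g_D(x)$ is the power mismatch.

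A *feeder* is a tree rooted at the slack whose other buses $1,\dots,n$ are PQ buses with demands $s_j$. Line $j$ has impedance $z_j\ne0$ and carries the current $I_j$ from the parent $p=p(j)$ to $j$. Put
$$w_j=V_j^2,\qquad S_j=U_j\bar I_j,\qquad \ell_j=|I_j|^2,\qquad \beta_j=S_j/w_j,\qquad \varrho_j=U_p/U_j .$$
Every state satisfies $\ell=|S|^2/w$, $\varrho=1+z\bar\beta$, and
$$w_p=w_j+2\operatorname{Re}(\bar z_jS_j)+|z_j|^2\ell_j. \tag{1}$$
The residual $g_D$ is the mismatch in
$$S_j=s_j+\sum_{p(c)=j}(S_c+z_c\ell_c). \tag{2}$$
Solving these linear equations gives $S(\ell)=S^0+Z\ell$ and $w(\ell)=w^0-W\ell$. Here $S^0$ and $1-w^0$ are linear in $s$, and
$$(Zm)_j=\sum_{k\text{ strictly below }j}z_km_k,\qquad (Wm)_j=\sum_{k\text{ on the path to }j}\Big(2\operatorname{Re}\big(\bar z_k(Zm)_k\big)+|z_k|^2m_k\Big),$$
where the path includes line $j$. Stars denote values at $x^*$.

### 2.2 NR Method and Voltage Collapse

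An NR step is $x^+=x-J_D(x)^{-1}g_D(x)$, where $J_D$ is the Jacobian. We count iterations by
$$k(x_0,\tau)=\inf\{k\ge0:\|x_k-x^*\|_2<\tau\},$$
so convergence to a different solution is not a success.

Let $Q_D(v)=\frac12J_D(x^*)^{-1}\nabla^2g_D(x^*)[v,v]$. For a Euclidean unit vector $v$, the series defining the functional of Bose et al. [2026] telescopes to
$$\Lambda(v;D)=\lim_{k\to\infty}2^{-k}\log\|Q_D^{\circ k}(v)\|_2 .$$
This is the escape rate of $Q_D$ familiar from complex dynamics [Hubbard and Papadopol, 1994].

Write an error as $e=(\phi,e^V)$, with pinned entries zero, and let $u=e^V/V^*$. Its *local size* is
$$|e|_{\rm loc}=\max\Big\{\|u\|_\infty,\ \max_{\text{lines }ij}|\phi_i-\phi_j|\Big\}.$$
A box $|e|_{\rm loc}\le\delta$ does not shrink with the size of the grid or the distance to collapse.

On a feeder, define the matrix $B(\beta)$ by
$$B(\beta)m=2\operatorname{Re}(\bar\beta\, Zm)+|\beta|^2Wm .$$
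Lemma A.1 shows that $J_D(x)$ is singular exactly when $I-B(\beta)$ is. The *upper branch* consists of the solutions reached from the flat profile by scaling the demands up from zero with $J_D$ nonsingular. It ends at voltage collapse.

## 3 Convergence Isotropy in the Right Norm

We make two assumptions on a feeder and its solution.

- **(A1) Forward flow:** $z_j\in\mathcal K$ and $S_j^*\in\mathcal K$ for every line.
- **(A2) Voltage stability:** $B^*=B(\beta^*)$ has spectral radius below one.

If all impedances and demands lie in $\mathcal K$, both hold on the entire upper branch (Lemma A.1). No stability margin is assumed.

Under (A1), the matrices $W$ and $B^*$ are nonnegative. With $\Omega=\operatorname{diag}(w^*)$, set
$$A=\Omega^{-1}\big(Z+\operatorname{diag}(\beta^*)W\big)(I-B^*)^{-1}\Omega,\qquad T=\operatorname{Re}A+\operatorname{Im}A,\qquad H=\Omega^{-1}W(I-B^*)^{-1}\Omega .$$
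The entries of $A$ lie in $\mathcal K$, so $|A|\le T$ entrywise. Also $H\ge0$ and $H_{jj}\ge|z_j|^2$. These matrices give the response of flows and voltages to extra line losses. For $f\in\mathbb C^n$, define
$$N_0(f)=\big\|H|f|^2\big\|_\infty^{1/2},\qquad N_{k+1}(f)=N_k\big(T|f|^2\big)^{1/2},\qquad \|f\|_*=\sup_kN_k(f).$$
*Newton's Yardstick* is
$$\|e\|_D=\max\big\{\|d(e)\|_*,\ \|u\|_\infty\big\},\qquad d_j(e)=\frac{|\varrho_j^*|}{|z_j|}\,\big|u_p-u_j+\mathrm i(\phi_p-\phi_j)\big| .$$
To first order, $d_j(e)$ is the size of the error in $\beta_j$. Lemma A.2 shows that $\|\cdot\|_D$ is a norm and that it dominates $|\cdot|_{\rm loc}$.

**Theorem 3.1 (Two-sided bound on an NR step).** *There are absolute constants $C\ge3$ and $0<\delta\le1/(2C)$ such that the following holds on every feeder satisfying (A1) and (A2). Write $t=\|x-x^*\|_D$ and $t^+=\|x^+-x^*\|_D$.*

*(i) If $t\le\delta$, then $J_D(x)$ is invertible and*
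$$\frac{t^2}{2C}\le t^+\le Ct^2 .$$

*(ii) If $J_D(x)$ is invertible and both errors have local size at most $\delta$, then, however large $t$ is,*
$$t^+\ge\frac{t^2}{C+3t}.$$

The mechanism is that an error on a line acts like an extra ohmic loss on that line. Under forward flow, these losses cannot cancel.

Call a run *local* if all its iterates up to termination are defined and have errors of local size at most $\delta$. Since the tolerance is Euclidean, fix $\Gamma_D\ge2$ with $\Gamma_D^{-1}\|e\|_2\le\|e\|_D\le\Gamma_D\|e\|_2$. All iteration counts in Sections 3 and 4 assume $\tau\le\Gamma_D^{-10}$.

**Corollary 3.2 (The yardstick predicts the count).** *Assume (A1) and (A2). Let $\delta_1=\min\{\delta,(2C)^{-10}\}$ and $t=\|x_0-x^*\|_D$.*

*(i) Every unit direction satisfies $\big|\Lambda(v;D)-\log\|v\|_D\big|\le\log(2C)$.*

*(ii) If $\tau\le t\le\delta_1$, then*
$$\Big|\,k(x_0,\tau)-\log_2\frac{\log(1/\tau)}{\log(1/t)}-\frac12\,\Big|<0.8 .$$

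*(iii) If $t\ge1$ and the run is local, then $k(x_0,\tau)\ge\log_3t+\log_2\log(1/\tau)-O(1)$.*

Proofs are in Appendices A and B. In particular, $Q_D$ has no nonzero null direction on these feeders, a property that Bose et al. [2026] assume.

The usual losses miss the yardstick by factors that grow with $n$. Consider an unloaded path with $z_j=1$. The angle error $\phi_j=\rho$ for $j\ge1$ has yardstick $\rho$. The error $\phi_j=(-1)^j\rho$ has yardstick at least $n\rho$, because $W_{nk}=2k-1$. No $\ell^p$ distance distinguishes the two.

Reweighting does not repair this. On a star of $n$ identical laterals, the yardstick is the maximum over the laterals. Let $e_j$ be copies of one error, placed on lateral $j$. All sums $\sum\pm e_j$ then have the same yardstick as $e_1$. Averaging over signs shows that any positive definite quadratic loss is at least $n$ times larger on one such sum than on some $e_j$. The mean absolute power mismatch is likewise $n$ times larger on $\sum e_j$ than on $e_1$.

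## 4 Finetuning with Newton's Yardstick

The yardstick needs a labeled solution but no NR rollouts. Each level $N_k$ costs one solve with the fixed matrix $I-B^*$. If $\|\cdot\|_*\le\Gamma' N_0$ with $\Gamma'\ge2$, the recursion gives $\sup_{k\ge K}N_k\le(\Gamma')^{2^{-K}}N_K$. The levels up to $\lceil\log_2\log_2\Gamma'\rceil$ therefore determine the norm within a factor of two.

**Accurate models.** Fix a finite holdout of feeder snapshots satisfying (A1) and (A2), and any family of warm start models. Define
$$\mathcal L(f)=\max_D\|f(D)-x_D^*\|_D .$$
This loss is convex in the model's outputs, and hence in the weights of a final linear layer.

**Corollary 4.1 (RL gains at most one iteration).** *Suppose that $\hat f$ minimizes $\mathcal L$ over the family and that $\mathcal L(\hat f)\le\delta_1$. Then every model $f$ in the family whose runs are local satisfies*
$$\max_Dk(\hat f(D),\tau)\le\max_Dk(f(D),\tau)+1 .$$

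**Models near collapse.** As collapse approaches, $(I-B^*)^{-1}$ blows up, and a model of fixed accuracy need not land in the ball. Call an error *$\varepsilon$-accurate* if
$$|u|\le\varepsilon,\qquad d(e)\le\varepsilon|\beta^*| .$$
This bounds the relative error of every voltage magnitude and line flow. The relevant condition number is $\chi_D=\|\beta^*\|_*$. The next theorem says where such a model should aim.

**Theorem 4.2 (Load backoff).** *There is an absolute constant $\delta'>0$ with the following property. Let $x^*$ be the upper-branch solution of a feeder with $s_j,z_j\in\mathcal K$, $\ 1/100\le\operatorname{Re}z_j/\operatorname{Im}z_j\le100$, and $V_j^*\ge1/4$. Let $0<\varepsilon\le\delta'$, and let $x'$ be the upper-branch solution for the demands $(1-16\varepsilon^2)s$. Suppose that*
$$|S'-S^*|\le\delta'|S^*|,\qquad w'\le(1+\delta')w^*. \tag{3}$$

*(i) For every $\varepsilon$-accurate $e$, the run from $x_0=x'+e$ is local and converges to $x^*$. Moreover $t=\|x_0-x^*\|_D=O(1+\varepsilon\chi_D)$, and*
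$$k(x_0,\tau)\le\log_{4/3}(1+t)+\log_2\log(1/\tau)+O(1).$$

*(ii) If $\varepsilon\chi_D\ge1$, then every target $y$ admits an $\varepsilon$-accurate $e$ for which the run from $y+e$ either is not local or satisfies*
$$k(y+e,\tau)\ge\log_3(\varepsilon\chi_D)+\log_2\log(1/\tau)-O(1).$$

The proof is in Appendix C. Since $\log3/\log(4/3)<4$, the extra iterations caused by collapse are minimax optimal within a factor of four, up to an additive constant. Together with Corollary 3.2(iii), part (i) shows that the yardstick governs these runs from both sides, even far outside the ball.

Fix a feeder and a load pattern, and consider loadings between half the collapse value and collapse at which $V^*\ge1/4$. Then (3) holds for all $\varepsilon$ below a threshold that does not depend on the loading (Appendix C). A model of fixed accuracy therefore suffices all the way to collapse, and it is only queried on snapshots with a relative loading margin of at least $16\varepsilon^2$.

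## 5 Meshed Grids

On a meshed grid, errors on different lines can cancel. Their ohmic losses still add up, and the slack must supply the total. This gives a second two-sided law, in the norm
$$\|e\|_E^2=\sum_{\text{lines }ij}\big[(\phi_i-\phi_j)^2+(e_i^V-e_j^V)^2\big].$$

Let $P_i(x)$ and $Q_i(x)$ be the bus injections. The *marginal loss factors* are numbers $\pi_i$ and $\pi_i'$, with $\pi_0=1$ and $\pi_i'=0$ off the PQ buses, for which $\sum_i(\pi_iP_i+\pi_i'Q_i)$ is stationary at $x^*$. We assume the following.

- **(B1) Lossy lines and voltage support:** The grid is connected with degrees at most $K$. Each admittance $\mathsf g-\mathrm i\mathsf b$ has $\mathsf g,\mathsf b\in[1/K,1]$. Every bus is within $K$ lines of a PV bus, and all neighbors of the slack are PV buses.
- **(B2) Light loading:** Loss factors exist and $\pi_i\in[1/2,2]$. At each bus, $|V_i^*-1|\le\gamma$ and $|\pi_i'|\le\gamma$. On each line, $|\theta_i^*-\theta_j^*|\le\gamma$ and $|\pi_i-\pi_j|\le\gamma$.

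Let $R$ be the largest effective resistance between the slack and a bus, with a unit resistor on every line. It is $O(\log N)$ on a square lattice with $N$ buses, and bounded on cubic lattices and expanders.

**Theorem 5.1 (Dissipation law).** *For every $K$ there are $\gamma>0$ and $C_K\ge1$ such that, under (B1) and (B2), the following holds. Write $t=\|x-x^*\|_E$ and $t^+=\|x^+-x^*\|_E$.*

*(i) If $t\le1/(C_K\sqrt R)$, then $J_D(x)$ is invertible and $t^+\le C_K\sqrt R\,t^2$.*

*(ii) If $|x-x^*|_{\rm loc}\le\gamma$ and $J_D(x)$ is invertible, then $t^+\ge t^2/(C_K(1+t))$.*

*Consequently, every unit direction satisfies*
$$-\log C_K\le\Lambda(v;D)-\log\|v\|_E\le\log(C_K\sqrt R).$$

The proof is in Appendix D. By (ii), a run that stays in the box needs at least $\log t/\log(2C_K)$ steps to bring $t$ below one. A warm start with a fixed error on a fixed fraction of the lines therefore either leaves the box or needs at least a constant multiple of $\log N$ iterations.

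The assumptions can be met at every size. Take a connected bipartite graph of bounded degree with $\mathsf g=\mathsf b=1$ and all magnitudes held at one. Set the angle to $0$ on the slack's side and to a small $\vartheta$ on the other side. The loss factors on the two sides are $1$ and $(\cos\vartheta-\sin\vartheta)/(\cos\vartheta+\sin\vartheta)$. The flat start has error $\vartheta$ on every line, so it faces the alternative above at every fixed nonzero loading, however light.

## 6 Conclusion

On voltage stable radial feeders with forward flow, the directional dependence of NR near the solution reduces to a norm, with constants independent of size and loading. This gives a convex loss that RL can beat by at most one iteration in the setting of Corollary 4.1. It also gives a nearly minimax target close to collapse in the setting of Theorem 4.2.

The results do not cover reverse flows on feeders, runs that leave the operating box and later return, or meshed grids near collapse. The last case includes the benchmarks of Bose et al. [2026]. We have run no experiments, and the practical size of the constants remains to be measured.

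## References

M. E. Baran and F. F. Wu. Optimal sizing of capacitors placed on a radial distribution system. *IEEE Transactions on Power Delivery*, 4(1), 1989.

L. Blum, F. Cucker, M. Shub, and S. Smale. *Complexity and Real Computation*. Springer, 1998.

S. Bolognani and S. Zampieri. On the existence and linear approximation of the power flow solution in power distribution networks. *IEEE Transactions on Power Systems*, 31(1), 2016.

S. Bose, H. Hilmarsson, and D. Suri. Newton's Lantern: A reinforcement learning framework for finetuning AC power flow warm start models. arXiv:2605.11102, 2026.

D. W. Decker and C. T. Kelley. Expanded convergence domains for Newton's method at nearly singular roots. *SIAM Journal on Scientific and Statistical Computing*, 6(4), 1985.

J.-J. Deng and H.-D. Chiang. Convergence region of Newton iterative power flow method: Numerical studies. *Journal of Applied Mathematics*, 2013.

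P. Deuflhard. *Newton Methods for Nonlinear Problems*. Springer, 2004.

J. Esparza, S. Kiefer, and M. Luttenberger. Computing the least fixed point of positive polynomial systems. *SIAM Journal on Computing*, 39(6), 2010.

K. Etessami, A. Stewart, and M. Yannakakis. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. In *STOC*, 2012.

J. H. Hubbard and P. Papadopol. Superattractive fixed points in $\mathbb C^n$. *Indiana University Mathematics Journal*, 43, 1994.

N. J. Kalton and I. E. Verbitsky. Nonlinear equations and weighted norm inequalities. *Transactions of the AMS*, 351:3441–3497, 1999.

F. Parker, D. A. Ripsman, E. Springer, and K. Ghobadi. Learning warm starts for the simplex method from measured solver cost. arXiv:2610.20892, 2026.

R. Sambharya, G. Hall, B. Amos, and B. Stellato. Learning to warm-start fixed-point optimization algorithms. *Journal of Machine Learning Research*, 25, 2024.

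D. Suri, H. Hilmarsson, and S. Bose. WARP: A benchmark for primal-dual warm-starting of interior-point solvers. arXiv:2605.05728, 2026.

J. S. Thorp and S. A. Naqavi. Load-flow fractals. In *IEEE Conference on Decision and Control*, 1989.

W. F. Tinney and C. E. Hart. Power flow solution by Newton's method. *IEEE Transactions on Power Apparatus and Systems*, 86(11), 1967.

J. S. Vandergraft. Newton's method for convex operators in partially ordered spaces. *SIAM Journal on Numerical Analysis*, 4, 1967.

C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone. Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks. *IEEE Transactions on Smart Grid*, 9(2), 2018.

S. Yan et al. Data driven approach towards more efficient Newton-Raphson power flow calculation for distribution grids. arXiv:2504.11650, 2025.

## A Proof of Theorem 3.1

For a state $x$, write $b=\beta^*-\beta$ and $d=d(x-x^*)$. Two elements of $\mathcal K$ have a nonnegative real inner product, so (A1) gives
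$$\operatorname{Re}\varrho^*\ge1,\qquad |z\beta^*|\le|\varrho^*|. \tag{4}$$

**Lemma A.1 (The Jacobian).** *$J_D(x)$ is singular if and only if $I-B(\beta)$ is. If all $z_j,s_j\in\mathcal K$, then (A1) and (A2) hold on the upper branch.*

*Proof.* The map $x\mapsto\beta$ is a local diffeomorphism, since the ratios $\varrho_j$ determine the voltages. Let dots denote derivatives along $\Delta$. Then
$$\dot\ell=2\operatorname{Re}(\bar\beta\dot S)-|\beta|^2\dot w .$$
If $J_D\Delta=0$, then (1) and (2) give $\dot S=Z\dot\ell$ and $\dot w=-W\dot\ell$, so $\dot\ell=B(\beta)\dot\ell$. If also $\dot\ell=0$, then $\dot\beta=0$ and $\Delta=0$.

Conversely, let $m=B(\beta)m\neq0$, and choose $\Delta$ with $\dot\beta=(Zm+\beta Wm)/w$. By (1), both $\dot w$ and $-Wm$ solve the recursion
$$y_p=|\varrho_j|^2y_j+2w_j\operatorname{Re}(\bar z_j\varrho_j\dot\beta_j),\qquad y_0=0 .$$
They therefore agree. It follows that $\dot S=Zm$ and $\dot\ell=m$, so $\Delta\ne0$ and $J_D\Delta=0$.

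On the upper branch, $S^*=S^0+Z\ell^*$ has entries in $\mathcal K$. The spectral radius of $B^*\ge0$ is an eigenvalue, starts at zero, varies continuously, and never equals one. ∎

**Lemma A.2 (The norm).** *$\|\cdot\|_*$ is a norm that is monotone in $|f|$, and*
$$\|f\|_*^2=\max\big\{\|H|f|^2\|_\infty,\ \|T|f|^2\|_*\big\}, \tag{5}$$
$$\max\big\{\|H|fg|\|_\infty,\ \|T|fg|\|_*\big\}\le\|f\|_*\|g\|_*,\qquad \|zf\|_\infty\le\|f\|_* . \tag{6}$$
*Moreover $\|\cdot\|_D$ is a norm, and $|e|_{\rm loc}\le\|e\|_D$.*

*Proof.* Let $q$ be nonnegative, monotone and sublinear on nonnegative vectors. Optimizing $2|fg|\le c|f|^2+|g|^2/c$ over $c>0$ gives
$$q(|fg|)^2\le q(|f|^2)\,q(|g|^2).$$
Hence $q(|f|^2)^{1/2}$ is a monotone seminorm, and by induction so is every $N_k$.

If $M\ge1$ bounds the $\ell^\infty$ operator norms of $H$ and $T$, induction gives $N_k(f)\le M\|f\|_\infty$. The supremum is therefore finite. Identity (5) is the definition with its index shifted. The first bound in (6) follows from the inequality for $q$, and the second from $H_{jj}\ge|z_j|^2$.

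Finally, $d(e)$ is the modulus of a linear function of $e$, and (4) gives $|z_j|d_j\ge|\phi_p-\phi_j|$. ∎

Define the affine map
$$\Psi_\beta(\ell)=2\operatorname{Re}\big(\bar\beta S(\ell)\big)-|\beta|^2w(\ell).$$
Its linear part is $B(\beta)$. When $w(\ell)>0$, completing the square gives
$$\Psi_\beta(\ell)=\frac{|S(\ell)|^2}{w(\ell)}-w(\ell)\Big|\beta-\frac{S(\ell)}{w(\ell)}\Big|^2 . \tag{7}$$
In particular $\Psi_\beta(\ell^*)=\ell^*-w^*|b|^2$. So for every $\ell$, with $m=\ell^*-\ell$,
$$(I-B(\beta))m=w^*|b|^2+\Psi_\beta(\ell)-\ell . \tag{8}$$

To each $m\in\mathbb R^n$ we associate
$$\alpha=(Zm+\beta^*Wm)/w^*,\qquad \nu=Wm/w^* .$$
Expanding $B(\beta^*-b)$ gives
$$(I-B^*)m=(I-B(\beta))m+w^*\big(\nu|b|^2-2\operatorname{Re}(\bar b\alpha)\big). \tag{9}$$
Whenever $(I-B^*)m=w^*f$, the definitions give $\alpha=Af$ and $\nu=Hf$.

For an NR step $\Delta=x^+-x$, let $(\hat w,\hat S,\hat\ell)$ be the first-order Taylor polynomial of $(w,S,\ell)$ at $x$, evaluated at $x^+$.

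**Lemma A.3 (Exact form of a step).** *We have $\hat S=S(\hat\ell)$, $\hat w=w(\hat\ell)$ and $\hat\ell=\Psi_\beta(\hat\ell)$. With $m=\ell^*-\hat\ell$,*
$$\alpha=Af,\qquad \nu=Hf=2(1+u)u^+-u^2,\qquad f=(1+\nu)|b|^2-2\operatorname{Re}(\bar b\alpha). \tag{10}$$
*If $\hat w>0$ and $a=\beta^*-\hat S/\hat w$, then $\alpha=(1+\nu)a$ and $f=(1+\nu)\big(|b-a|^2-|a|^2\big)$.*

*Proof.* The hatted variables satisfy (1) because it is a linear identity. They satisfy (2) by the Newton equation. Linearizing $\ell=|S|^2/w$ gives $\hat\ell=\Psi_\beta(\hat\ell)$. Now (8) and (9) give $(I-B^*)m=w^*f$.

The formula involving $u^+$ follows from $(1+\nu)w^*=\hat w=2VV^+-V^2$. The last assertion follows from $\beta^*\hat w-\hat S=w^*\alpha$. ∎

The next lemma compares the linearized error $a$ with the error $b^+$ that polar NR actually produces.

**Lemma A.4 (The polar update).** *Put $\omega=\Delta V/V$ and $\xi_j=\omega_p-\omega_j+\mathrm i(\Delta\theta_p-\Delta\theta_j)$. If $\hat w>0$, then*
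$$|z|\,|b-a|=\frac{|\varrho\,\xi|}{1+2\omega}. \tag{11}$$
*If $|\omega|+|\xi|\le1/4$, then*
$$|b^+-a|\le O(|\omega|+|\xi|)\,|b-a|. \tag{12}$$
*If $|x-x^*|_{\rm loc}\le1/16$, then*
$$|b|=\big(1+O(|x-x^*|_{\rm loc})\big)\,d. \tag{13}$$

*Proof.* We have $\hat w=(1+2\omega)w$ and $\hat S=\hat w\beta+w\dot\beta$. Also $z\overline{\dot\beta}=\dot\varrho=\varrho\xi$. Hence
$$z\,\overline{(b-a)}=\frac{\varrho\xi}{1+2\omega},$$
which gives (11). The true update satisfies
$$z\,\overline{(b-b^+)}=\varrho^+-\varrho=\varrho\Big[\Big(1+\frac{\operatorname{Re}\xi}{1+\omega}\Big)e^{\mathrm i\operatorname{Im}\xi}-1\Big]=\varrho\xi\big(1+O(|\omega|+|\xi|)\big).$$
Subtracting gives (12). The last expansion holds for any small displacement. Applying it to the displacement from $x^*$ to $x$ gives (13). ∎

*Proof of Theorem 3.1.* All implied constants below are independent of $\delta$, once $\delta$ is small.

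*Part (ii).* Let $\mu,\mu^+\le\delta$ be the local sizes of the two errors, and put $\eta=\mu+\mu^+$. Then $\omega$, $\xi$ and $\nu$ are $O(\eta)$. By (12) and (13),
$$|a|\le(1+O(\delta))\,d^++O(\eta)\,d .$$
For small $\delta$, it follows that
$$f\ge(1+\nu)\big(|b|^2-2|b||a|\big)\ge0.9\,\big(d^2-2.5\,dd^+\big).$$
Apply the nonnegative matrices $T$ and $H$. Using $Tf=\operatorname{Re}\alpha+\operatorname{Im}\alpha$ and (10), we obtain
$$T(d^2)\le O(1)\,(d^++\eta d)+2.5\,T(dd^+),$$
$$H(d^2)+u^2\le O(1)\,|u^+|+2.5\,H(dd^+).$$
The second inequality and (6) give
$$\mu^2\le\|H(d^2)+u^2\|_\infty\le(O(1)+2.5t)\,t^+ .$$
The two inequalities together, with (5) and (6), give
$$t^2\le(O(1)+2.5t)\,t^++C_1\eta t$$
for an absolute constant $C_1$.

If $t\ge1$, then $C_1\eta t\le t^2/6$ for small $\delta$. If $t<1$, then $\mu^2=O(t^+)$ and $(\mu^+)^2\le t^+$, so
$$C_1\eta t\le t^2/6+O(\eta^2)\le t^2/6+O(t^+).$$
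In both cases $t^2\le(C+3t)\,t^+$.

*Part (i).* By (13), $\|b\|_*\le2t$. Suppose that $(I-B(\beta))m=c\,w^*|b|^2$ with $c\in\{0,1\}$, and let $M=\max\{\|\alpha\|_*,\|\nu\|_\infty\}$. By (9), (6) and $|A|\le T$,
$$M\le4t^2(c+M)+4tM .$$
For $c=0$ this forces $M=0$, and then $m=0$ by (9). So $J_D(x)$ is invertible by Lemma A.1. The case $c=1$ is the NR step, and it gives $M=O(t^2)$.

Hence $\hat w>0$ and $\|a\|_*=O(t^2)$. By (10), $u^+=O(t^2)$, so $\omega=O(t)$. By (4), (6) and (11), $\xi=O(t)$. Thus $x^+-x^*$ has local size $O(t)$, and (12) gives
$$\|b^+\|_*\le\|a\|_*+O(t)\,\|b-a\|_*=O(t^2).$$
By (13), $t^+\le Ct^2$ after enlarging $C$. Finally shrink $\delta$ so that $C\delta\le1/2$. Then $t^+\le\delta$, and part (ii) gives $t^+\ge t^2/(2C)$. ∎

## B Proofs of Corollaries 3.2 and 4.1

*Proof of Corollary 3.2.* For (i), apply Theorem 3.1(i) at $x^*+\rho v$ and let $\rho\to0$. This gives
$$\frac{\|v\|_D^2}{2C}\le\|Q_D(v)\|_D\le C\|v\|_D^2 .$$
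Now iterate, noting that the limit defining $\Lambda$ is the same in every norm.

For the other parts, write $t_k=\|x_k-x^*\|_D$. Since $\tau\le\Gamma_D^{-10}$, termination requires $t_k<\tau^{0.9}$ and is implied by $t_k<\tau^{1.1}$.

For (ii), iterating Theorem 3.1(i) with $t\le\delta_1$ gives
$$t^{1.1\cdot2^k}\le t_k\le t^{0.9\cdot2^k}.$$
Put $L=\log_2(\log\tau/\log t)\ge0$. Since $\log_2(11/9)<0.3$, we get $L-0.3<k(x_0,\tau)<L+1.3$.

For (iii), put $y_k=C/t_k$. Theorem 3.1(ii) gives $y_{k+1}\le3y_k+y_k^2$, and hence
$$1+y_{k+1}\le(1+y_k)^3,\qquad 2+y_{k+1}\le(2+y_k)^2 .$$
The first inequality yields $1+y_k\le\exp(3^kC/t)$. So $t_k\ge1$ for all $k\le k_0=\max\{0,\lfloor\log_3(t/C)\rfloor\}$. The second then yields $y_{k_0+j}\le(2+C)^{2^j}$. Termination requires $y_k>\tau^{-0.9}$, so $j\ge\log_2\log(1/\tau)-O(1)$. ∎

*Proof of Corollary 4.1.* We may assume that $\hat t=\mathcal L(\hat f)>0$. Put $L=\log_2(\log\tau/\log\hat t)$. As above, every count of $\hat f$ is either zero or less than $L+1.3$.

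On some snapshot, $f$ has error at least $\hat t$. The function $t^2/(C+3t)$ is increasing, so on that snapshot $t_k\ge\hat t^{\,1.1\cdot2^k}$. Its count therefore exceeds $L-0.3$. The claim follows because counts are nonnegative integers. ∎

## C Proof of Theorem 4.2

Take $\delta'$ small, with $8\delta'\le\delta_1$. Primes denote values at $x'$. Put
$$\lambda=1-16\varepsilon^2,\qquad \tilde\beta=\beta'/\lambda,\qquad h=4\varepsilon|\tilde\beta|,\qquad \zeta=|\beta^*-\tilde\beta| .$$

**Step 1: a subsolution.** For the lighter demands, the vector $\lambda\ell^*$ produces flows $\lambda S^*$ and squared voltages $1-\lambda(1-w^*)\ge w^*$. By (7), the map $\Psi'_{\beta'}$ of the lighter snapshot satisfies $\Psi'_{\beta'}(\lambda\ell^*)\le\lambda\ell^*$. It also fixes $\ell'$. Hence $(I-B(\beta'))(\lambda\ell^*-\ell')\ge0$, and (A2) for $x'$ gives $\ell'\le\lambda\ell^*$.

Set $\ell^c=\ell'/\lambda$ and $m^c=\ell^*-\ell^c\ge0$. For the true demands,
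$$S(\ell^c)=w'\tilde\beta,\qquad w^*\le w(\ell^c)\le w',\qquad w'-w(\ell^c)=(1-w')\frac{1-\lambda}{\lambda}=O(\varepsilon^2).$$
Since $\ell^c=\lambda w'|\tilde\beta|^2$, every $\beta$ satisfies
$$\Psi_\beta(\ell^c)-\ell^c=w'\big(h^2-|\beta-\tilde\beta|^2\big)+|\beta|^2\big(w'-w(\ell^c)\big). \tag{14}$$

By (3), $|\beta'-\beta^*|\le2\delta'|\beta^*|$. If $0\le m\le m^c$, then both $\alpha$ and $(w'/w^*)(\beta^*-\tilde\beta)-\alpha$ have entries in $\mathcal K$. For all such $m$ we therefore have
$$0\le\nu\le\delta',\qquad |\alpha|\le(1+\delta')\zeta\le3\delta'|\beta^*|. \tag{15}$$

**Step 2: the starting point.** Let $\kappa=V^*/V'$. The displacement $e$ from $x'$ has relative magnitude components $\kappa u$. We have $\kappa=1+O(\delta')$, and $\kappa_p/\kappa_j=|\varrho_j^*|/|\varrho_j'|$ gives
$$|\kappa_p-\kappa_j|\le2\delta'\,|z_j\beta_j^*|/|\varrho_j'| .$$
By (4), the line angle components of $e$ are at most $\varepsilon$. The expansion in Lemma A.4, applied at $x'$, now gives
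$$|\beta(x_0)-\beta'|\le(1+O(\delta'))\,\varepsilon|\beta^*| .$$
Since $|\beta'-\tilde\beta|=16\varepsilon^2|\tilde\beta|$, it follows that
$$|\beta(x_0)-\tilde\beta|\le h/2 . \tag{16}$$

**Step 3: monotonicity.** From now on, subscripts count iterations. Put $\hat\ell_{-1}=\ell^c$ and $m_k=\ell^*-\hat\ell_k$. We prove by induction that
$$|b_k|\le4\delta'|\beta^*|,\qquad |u_k|\le2\delta',\qquad 0\le m_{k-1}\le m^c,\qquad \hat\ell_{k-1}\le\Psi_{\beta_k}(\hat\ell_{k-1}),$$
and that the line angle errors are at most $8\delta'$.

For $k=0$, this follows from Steps 1 and 2. For the angles, note that (4) and continuity keep all line angles on the upper branch in $(-\pi/2,\pi/2)$.

Assume the claim for $k$. For every impedance $z$, the bound on R/X ratios gives $\operatorname{Re}(\bar\beta^*z)\ge|\beta^*||z|/101$. Hence $B(\beta_k)\ge0$. By (8),
$$(I-B(\beta_k))\,m_{k-1}\ge w^*|b_k|^2 .$$

Suppose that $B(\beta_k)$ had a left Perron vector $y\ge0$ with eigenvalue at least one. Pairing this inequality with $y$ shows that $b_k$ vanishes on the support of $y$. The corresponding rows of $B(\beta_k)$ and $B^*$ then agree. So $y$ is a left eigenvector of $B^*$ with the same eigenvalue, contradicting (A2).

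Thus $(I-B(\beta_k))^{-1}$ exists and is nonnegative. The NR step is defined, and $0\le m_k\le m_{k-1}$. By (10) and (15), $0\le u_{k+1}\le2\delta'$ and $|a_k|\le3\delta'|\beta^*|$. By (4) and (11), $\omega$ and $\xi$ are $O(\delta')$. With $c_k=|b_k-a_k|$, inequality (12) gives
$$|b_{k+1}-a_k|\le c_k/20. \tag{17}$$

This yields $|b_{k+1}|\le4\delta'|\beta^*|$. Each line angle error has moved by $O(\delta')$ and is congruent modulo $2\pi$ to $\arg(\varrho_{k+1}/\varrho^*)$. It therefore equals that argument, whose modulus is at most $8\delta'$. Finally, (7) and (17) give
$$\Psi_{\beta_{k+1}}(\hat\ell_k)-\hat\ell_k=\hat w_k\big(c_k^2-|b_{k+1}-a_k|^2\big)\ge0 .$$
This completes the induction and shows that the run is local.

**Step 4: contraction.** The flows $\hat S_k$ lie in $\mathcal K$ and increase in its order, while $\hat w_k$ is positive and decreases. So for $k\ge1$, both $a_k$ and $a_{k-1}-a_k$ have entries in $\mathcal K$, and
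$$|a_k|^2+|a_{k-1}-a_k|^2\le|a_{k-1}|^2 .$$
By (17), $c_k\le|a_{k-1}-a_k|+c_{k-1}/20$. With $E_k=|a_k|^2+c_k^2/20$, the Cauchy-Schwarz inequality gives
$$|a_k|^2+\tfrac{20}{21}c_k^2\le E_{k-1}.$$

Let $P$ be either $T$ or $H$. Since $m_k\ge0$, we have $Pf_k\ge0$. Lemma A.3 and (15) then give $P|a_k|^2\le(1+\delta')P(c_k^2)$. Therefore
$$\tfrac{16}{9}PE_k\le P|a_k|^2+\big(\tfrac79(1+\delta')+\tfrac4{45}\big)P(c_k^2)\le PE_{k-1}.$$
By (5), $\|\sqrt{E_k}\|_*\le(3/4)^k\|\sqrt{E_0}\|_*$. Since $|b_k|\le5\sqrt{E_k}$ and $|a_0|\le2\zeta$,
$$\|b_k\|_*=O\big((3/4)^k(\|b_0\|_*+\|\zeta\|_*)\big). \tag{18}$$

**Step 5: the size of the backoff.** Apply (8) and (14) with $\beta=\beta^*$. This gives $(I-B^*)m^c=w^*f^c$, where
$$f^c=\frac{w'}{w^*}(h^2-\zeta^2)+r,\qquad 0\le r=O(h^2).$$
The bound on $r$ uses $V^*\ge1/4$. By (15),
$$0\le Tf^c\le2\zeta,\qquad 0\le Hf^c\le\delta' .$$

The lower bounds and (5) give $\|\zeta\|_*=O(\|h\|_*)=O(\varepsilon\chi_D)$. By (16), $|b_0|\le\zeta+h/2$, so $t=O(1+\varepsilon\chi_D)$.

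The upper bounds and (5) give $\|h\|_*^2\le(1+\delta')(1+\|\zeta\|_*)^2$. By (16) again, $\zeta\le|b_0|+h/2$, so $\|\zeta\|_*=O(1+t)$.

By (13), (18) and $|u_k|\le2\delta'$, the error is at most $\delta_1$ after $\log_{4/3}(1+t)+O(1)$ steps. By Appendix B, a further $\log_2\log(1/\tau)+O(1)$ steps suffice. This proves part (i).

**Step 6: the lower bound.** Line angles on a tree can be chosen independently, so there is an error $e$ with $u=0$ and $d(e)=\varepsilon|\beta^*|$. Both $\pm e$ are $\varepsilon$-accurate, and $\|e\|_D=\varepsilon\chi_D$. By the triangle inequality, one of $y\pm e$ is at distance at least $\varepsilon\chi_D$ from $x^*$. Corollary 3.2(iii) proves part (ii). ∎

**Remark on condition (3).** Along a fixed upper branch, $\ell$ increases by Step 1 and satisfies $|z|^2\ell\le1$ by (1). So $\ell$, $S$ and $w$ extend continuously to the collapse loading. On the upper half of the loading interval, each $S_j$ either vanishes identically or is bounded away from zero. Uniform continuity and $w^*\ge1/16$ then give (3) for all sufficiently small $\varepsilon$, uniformly in the loading.

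## D Proof of Theorem 5.1

Constants in this appendix depend only on $K$. The powers entering a line at bus $i$ are
$$P_{ij}=\mathsf g(V_i^2-V_iV_j\cos\theta_{ij})+\mathsf bV_iV_j\sin\theta_{ij},\qquad Q_{ij}=\mathsf b(V_i^2-V_iV_j\cos\theta_{ij})-\mathsf gV_iV_j\sin\theta_{ij}.$$
Write $\phi_{ij}=\phi_i-\phi_j$ and $e^V_{ij}=e^V_i-e^V_j$.

Summing along paths of length at most $K$ to PV buses gives $\|e^V\|_2=O(\|e\|_E)$. Hence, wherever the voltage magnitudes are bounded,
$$\|\nabla^2g_D[e,e']\|_1=O(\|e\|_E\|e'\|_E). \tag{19}$$
The variational characterization of effective resistance gives $\|e\|_\infty\le\sqrt R\,\|e\|_E$ and $R\ge1/K$. Put $F_i=\pi_iP_i+\pi_i'Q_i$.

**Lower bound.** Let $F=\sum_{i\ne0}F_i$. We compute its Hessian line by line in the box $|x-x^*|_{\rm loc}\le\gamma$, up to errors $O(\gamma)\big(\phi_{ij}^2+(e_i^V)^2+(e_j^V)^2\big)$.

Since $P_{ij}+P_{ji}=\mathsf g|U_i-U_j|^2$, a line away from the slack contributes $2\pi_i\mathsf g\big(\phi_{ij}^2+(e^V_{ij})^2\big)$. A line at the slack has both magnitudes pinned and contributes $\pi_j\mathsf g\,\phi_{0j}^2$. For small $\gamma$, it follows that $\nabla^2F[e,e]\ge\|e\|_E^2/(4K)$ throughout the box.

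The function $F-F(x^*)$ is a linear combination of the mismatches. With $e=x-x^*$ and $e^+=x^+-x^*$, the Newton equation therefore gives
$$\nabla F(x)\cdot e^+=\nabla F(x)\cdot e-F(x)+F(x^*)=\int_0^1s\,\nabla^2F(x^*+se)[e,e]\,ds\ge\frac{t^2}{8K}.$$
By stationarity, $\nabla F(x^*)=-\nabla P_0(x^*)$, which involves at most $K$ lines. Together with (19), this shows that the left side is $O((1+t)\,t^+)$. Part (ii) follows.

**Upper bound.** With all derivatives taken at $x^*$, define
$$\mathcal B(e)=\sum_i\phi_i\,\nabla F_i\cdot e+\sum_{i\in{\rm PQ}}\pi_ie_i^V\,\nabla Q_i\cdot e .$$
Since $\phi_0=0$, we have $|\mathcal B(e)|=O\big(\|e\|_\infty\|J_D(x^*)e\|_1\big)$.

The matrix $(\partial F_i/\partial\theta_j)$, indexed by all buses, has zero row sums by rotation invariance. It then has zero column sums by stationarity. The columns of $(\partial F_i/\partial V_j)$ at PQ buses also sum to zero. The first sum in $\mathcal B$ therefore equals
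$$-\frac12\sum_{i\ne j}\frac{\partial F_i}{\partial\theta_j}\,\phi_{ij}^2+\sum_{i\ne j}\frac{\partial F_i}{\partial V_j}\,\phi_{ij}\,e_j^V .$$
For neighboring buses, these derivatives are $-\pi_i\mathsf b+O(\gamma)$ and $-\pi_i\mathsf g+O(\gamma)$, respectively.

Up to the same errors as before, each line thus contributes $\pi_i(\mathsf b\phi_{ij}^2+\mathsf g\phi_{ij}e^V_{ij})$ to the first sum. It contributes $\pi_ie^V_{ij}(\mathsf be^V_{ij}-\mathsf g\phi_{ij})$ to the second. The mixed terms cancel, so $\mathcal B(e)\ge\|e\|_E^2/(4K)$ for small $\gamma$. We conclude that
$$\|e\|_E=O(\sqrt R)\,\|J_D(x^*)e\|_1\quad\text{for every }e. \tag{20}$$

If $\sqrt R\,t$ is small, then (19) and (20) show that (20) also holds for $J_D(x)$, with twice the constant. In particular $J_D(x)$ is invertible. By (19), the vector $J_D(x)e^+=J_D(x)e-g_D(x)$ has $\ell^1$ norm $O(t^2)$. This proves part (i).

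The bounds on $\Lambda$ follow from (i) and (ii) exactly as in Corollary 3.2(i). ∎
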